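# Distributed Estimation of Transelliptical Graphical Models with Two Observations per Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-round estimation of the latent precision matrix of a $d$-dimensional transelliptical graphical model from $N$ observations stored on $m$ machines. Xu, Tian and Gu (2016) reach the centralized rate when $m\lesssim\min\{N\log d/d,\sqrt{N/(s^2\log d)}\}$, where $s$ is the column sparsity. We show that the right condition is $m\le N/2$. In this range, for every parameter class and every bounded loss, a protocol sending at most $d/2$ bits per observation has minimax risk no larger than the centralized minimax risk for $\lceil N/3\rceil$ observations. For $m=N$, finite messages are useless. Under the assumptions of Xu, Tian and Gu, we give a convex estimator whose entrywise and Frobenius errors are minimax optimal, up to absolute constants, in all parameters of those assumptions. Its spectral error is optimal up to an explicit factor, which equals one on the usual $\ell_1$-bounded sparse class. The lower bounds apply to all centralized estimators. They follow from the fact that a least favorable transelliptical sample reveals only the signs of a Gaussian sample.

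## 1 Introduction

Graphical models describe the dependence among many variables through a sparse precision matrix. The transelliptical model of Liu et al. (2012) retains this description for heavy-tailed and skewed data. It requires only that the data become elliptical after unknown increasing transformations of the coordinates. The target is $\Theta^*=(\Sigma^*)^{-1}$, where $\Sigma^*$ is the latent correlation matrix.

Large samples are often held by several machines. For $m$ machines with $n=N/m$ observations each, Xu et al. (2016) average debiased local estimators and threshold the result. Suppose that $\Theta^*$ has $s$-sparse columns, $\|\Theta^*\|_1\le M$, $\|\Sigma^*\|_\infty\le K$, and the spectrum of $\Sigma^*$ lies in $[1/\nu,\nu]$. Their main result (Theorem 5.3 and Corollary 5.4 there) gives an entrywise error of order $KM^4\sqrt{\log d/N}$ when

$$m\lesssim\min\Big\{\frac{N\log d}{d},\sqrt{\frac{N}{s^2\log d}}\Big\}.\tag{1.1}$$

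In particular, each machine must hold $n\gtrsim d/\log d$ observations. This leaves two questions: how many machines can be used, and what is the best accuracy attainable in this semiparametric model?

In this paper we address both. Write

$$\delta=\sqrt{\frac{\log d}{N}},\qquad \mu=\min\{M,\nu\},\qquad \kappa=\min\{K,\nu,s,(M/\mu)^2\}.\tag{1.2}$$

Then $1\le\kappa\le\mu$ and $\kappa\mu^2\le M^2$. Table 1 summarizes the rates.

Table 1: Errors up to absolute constants, for $N\gtrsim\mu^2s^2\log d$. The last column holds under the conditions of Theorem 5.8.

| | Xu et al. (2016) | This paper | Centralized lower bound |
|---|---|---|---|
| Machines | (1.1) | $m\le N/2$ | |
| Message | $d^2$ reals | $\min\{nd,\ d^2\log n\}$ bits | |
| Entrywise | $KM^4\delta$ | $\kappa\mu^2\delta$ | $\kappa\mu^2\delta$ |
| Frobenius | $KM^4\sqrt{sd}\,\delta$ | $\mu^2\sqrt{sd}\,\delta$ | $\mu^2\sqrt{sd}\,\delta$ |
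| Spectral | $KM^4s\delta$ | $\sqrt\kappa\,\mu^2s\delta$ | $\mu^2s\delta$ |

Condition (1.1) is removed by an elementary change: the workers compare observations in pairs, and all inversion is left to the master. Our main contribution is to show that this coarse summary is essentially all that the model contains. Theorem 5.7 proves that it costs at most a factor of three in sample size against any centralized procedure, with no sparsity or conditioning assumption. Theorems 5.3 and 5.8 then give the upper and lower bounds in the table.

### 1.1 Organization of the Paper

Section 2 discusses earlier work, and Section 3 recalls the model. Section 4 gives the algorithm. The theorems are stated in Section 5 and proved in Section 6, and Section 7 concludes. Technical lemmas are proved in the appendix.

### 1.2 Notation

For a matrix $A$, the norms $\|A\|_1$, $\|A\|_\infty$, $\|A\|_2$ and $\|A\|_F$ are the largest absolute column sum, the largest absolute row sum, the spectral norm and the Frobenius norm. We set $\|A\|_{\infty,\infty}=\max|A_{jk}|$, $\|A\|_{1,1}=\sum|A_{jk}|$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The $j$-th column of $A$ is $A_{*j}$, and $\circ$ is the entrywise product. The functions sign, sin, cos and arcsin act entrywise. The matrix $\mathrm{HT}(A,t)$ keeps the entries with $|A_{jk}|>t$ and sets the others to zero. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. We write $(u)_j=u!/(u-j)!$, which is at least $(u/e)^j$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $d\ge2$.

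## 2 Related Work

The closest work is Xu et al. (2016). Debiased local estimators are also combined by Arroyo and Hou (2016) and Nezakati and Pircalabelu (2023) for Gaussian models, and by Wang and Cui (2021), with the D-trace loss, for transelliptical models. These methods estimate a precision matrix on every machine.

Averaging a kernel over disjoint pairs goes back to Hoeffding (1963). Aggregating local U-statistics before applying a nonlinear map appears in Li et al. (2020), and Tavassolipour et al. (2019) transmit signs to learn Gaussian trees. Our master combines CLIME (Cai et al., 2011), the debiasing formula of Janková and van de Geer (2017), and the graphical lasso with a spectral constraint (Rothman et al., 2008; Loh and Wainwright, 2015).

Barber and Kolar (2018) proved that Gaussian sign vectors are sub-Gaussian at the scale of the condition number, and used this for centralized inference. Our deviation bound follows their plan. It uses the Gaussian Brascamp–Lieb inequality, in the form given by Chen et al. (2015), to obtain the required constants.

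Lower bounds for Gaussian data are due to Cai and Zhou (2012), Ren et al. (2015) and Cai et al. (2016). We borrow from them the use of mixtures over sparse supports. Lemma 6.3 uses the tensorization of maximal correlation (Witsenhausen, 1975), in a form analogous to the erasure comparison of Polyanskiy and Wu (2017). To our knowledge, the reduction of the transelliptical minimax problem to Gaussian signs and the resulting sharp dependence on $M,\nu,K$ are new.

## 3 Transelliptical Graphical Models

We use the standard normalization of the model (Liu et al., 2012; Barber and Kolar, 2018).

**Definition 3.1.** Let $\Sigma$ be a positive definite correlation matrix, let $f_1,\dots,f_d$ be strictly increasing, and let $\xi>0$ be a random variable. We write $X\sim TE_d(\Sigma,\xi;f)$ if $(f_1(X_1),\dots,f_d(X_d))^\top$ has the law of $\xi\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere and independent of $\xi$.

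Let $\mathcal Q_\Sigma$ be the law of $\operatorname{sign}(Z)$ for $Z\sim N(0,\Sigma)$. The following fact is well known; see Barber and Kolar (2018).

**Lemma 3.2.** If $X,X'$ are independent draws from $TE_d(\Sigma,\xi;f)$, then $S=\operatorname{sign}(X-X')$ has law $\mathcal Q_\Sigma$, and $\mathbb E SS^\top=\frac2\pi\arcsin\Sigma$.

*Proof.* We have $S=\operatorname{sign}(\Sigma^{1/2}V)$ with $V=\xi U-\xi'U'$. The vector $V$ is rotation invariant and almost surely nonzero, so its direction is uniform, like that of a standard Gaussian vector. The second claim is Sheppard's formula. □

## 4 The Proposed Distributed Algorithm

### 4.1 Problem Setting

Each of $m$ workers holds $n$ of $N=mn$ independent draws from $TE_d(\Sigma^*,\xi;f)$. In a *one-round protocol*, worker $l$ sends a message $\phi_l(\mathbf X^{(l)},\omega)$ from a finite set. Here $\mathbf X^{(l)}$ is its sample and $\omega$ is a random seed independent of the data. The master outputs a function of the messages and $\omega$. All maps are measurable.

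Put $N'=m\lfloor n/2\rfloor$. For $n\ge2$ we have $N'\ge N/3$, and $N'=N/2$ when $n$ is even.

### 4.2 Distributed Latent Precision Matrix Estimation

**Algorithm 1.** The parameters are $\lambda,t,\eta,\gamma,\mu$.

**Workers:** Form $\lfloor n/2\rfloor$ disjoint pairs of observations, and send $\operatorname{sign}(X-X')$ for each pair.

**Master:** Let $S_1,\dots,S_{N'}$ be the received vectors.

1. Set $\widehat T=\frac1{N'}\sum_iS_iS_i^\top$ and $\widehat\Sigma=\sin(\frac\pi2\widehat T)$.
2. For each $j$, let $\widehat\Theta_{*j}$ minimize $\|\theta\|_1$ subject to $\|\widehat\Sigma\theta-e_j\|_\infty\le\lambda$.
3. Set $\bar\Theta=\widehat\Theta+\widehat\Theta^\top-\widehat\Theta^\top\widehat\Sigma\widehat\Theta$.
4. Output the minimizer $\check\Theta$ of $\langle\widehat\Sigma,\Omega\rangle-\log\det\Omega+\gamma\|\Omega\|_{1,1}$ over symmetric $\Omega$ satisfying
$$0\prec\Omega\preceq\mu I,\qquad \|\Omega-\bar\Theta\|_{\infty,\infty}\le t,\qquad \|\Omega-\widehat\Theta\|_1\le\eta.$$

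Both programs are convex. If one is infeasible, its solution is defined to be $I$. Step 4 produces a single matrix that is accurate in all three norms.

A message has $d\lfloor n/2\rfloor$ bits. The master needs only $\widehat T$, so a worker may instead send its sum of outer products, using at most $\binom d2\lceil\log_2(n/2+1)\rceil$ bits.

## 5 Main Theory

We work under the two assumptions of Xu et al. (2016).

**Assumption 5.1.** Every column of $\Theta^*$ has at most $s$ nonzero entries, and $\|\Theta^*\|_1\le M$.

**Assumption 5.2.** The eigenvalues of $\Sigma^*$ lie in $[1/\nu,\nu]$, and $\|\Sigma^*\|_\infty\le K$.

None of $M,\nu,K$ is treated as a constant. Any of them may be infinite, provided that $\mu$ in (1.2) is finite.

### 5.1 Main Results for Distributed Latent Precision Matrix Estimation

**Theorem 5.3.** There is an absolute constant $C_1\ge1$ with the following property. Suppose that Assumptions 5.1 and 5.2 hold, $m\le N/2$ and $8C_1\mu s\delta\le1$. Choose

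$$\gamma=C_1\delta,\qquad\lambda=C_1\sqrt\kappa\,\mu\delta,\qquad\eta=16\mu s\lambda,\qquad t=9C_1\kappa\mu^2\delta .$$

Then, with probability at least $1-1/d$,

$$\|\check\Theta-\Theta^*\|_{\infty,\infty}\le18C_1\,\kappa\mu^2\sqrt{\frac{\log d}N},\tag{5.1}$$

$$\|\check\Theta-\Theta^*\|_2\le32C_1\sqrt\kappa\,\mu^2s\sqrt{\frac{\log d}N},\tag{5.2}$$

$$\|\check\Theta-\Theta^*\|_F\le4C_1\,\mu^2\sqrt{\frac{sd\log d}N}.\tag{5.3}$$

The same analysis gives model selection consistency.

**Corollary 5.4.** In the setting of Theorem 5.3, suppose that every nonzero entry of $\Theta^*$ exceeds $2t$ in absolute value. Then $\mathrm{HT}(\bar\Theta,t)$ has the same support as $\Theta^*$ with probability at least $1-1/d$.

With the larger factor $M^2$, no condition on the total sample size is needed.

**Proposition 5.5.** Suppose only that Assumption 5.1 holds with $M<\infty$ and that $m\le N/2$. Take $\lambda=C_1M\delta$. With probability at least $1-1/d$, the entrywise, spectral and Frobenius errors of $\mathrm{HT}(\widehat\Theta,2C_1M^2\delta)$ are at most $4C_1M^2\delta$ times $1$, $s$ and $\sqrt{sd}$, respectively.

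**Remark 5.6.** None of these bounds depends on $m$. For fixed $\mu$, Theorem 5.3 requires $N\gtrsim s^2\log d$, which (1.1) requires already for $m=1$. If $\nu$ is bounded, the bounds do not grow with $M$ or $K$. By Lemma 3.2, they remain valid when each machine has its own $\xi$ and $f$.

### 5.2 Main Results on Optimality

Fix any set $\mathcal S$ of positive definite correlation matrices and any measurable loss $\ell(\Sigma,\cdot)$ with values in $[0,1]$. We compare three minimax risks, allowing randomized procedures:

- $\mathcal R_{\rm cen}(N)$, for estimators that see $N$ transelliptical observations;
- $\mathcal R_{\rm dis}(m,n)$, for one-round protocols;
- $\mathcal R_{\rm sign}(N)$, for estimators that see $N$ independent draws from $\mathcal Q_\Sigma$.

The supremum is over $\Sigma\in\mathcal S$ and, in the first two cases, over $\xi$ and $f$.

**Theorem 5.7.** (a) If $m\le N/2$, then

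$$\mathcal R_{\rm sign}(N)\le\mathcal R_{\rm cen}(N)\le\mathcal R_{\rm dis}(m,n)\le\mathcal R_{\rm sign}(N')\le\mathcal R_{\rm cen}(N'),$$

and the third inequality is achieved with the sign messages of Algorithm 1.

(b) If $m=N$, then $\mathcal R_{\rm dis}(N,1)=\mathcal R_{\rm sign}(0)$, the minimax risk without data.

Part (a) reduces lower bounds for the semiparametric model to lower bounds for Gaussian signs. This leads to our last theorem.

**Theorem 5.8.** There are absolute constants $C_2,c>0$ with the following property. Suppose that $\min\{s,M,\nu,K\}\ge C_2$, $d\ge s^3$ and $\mu s\delta\le1$. Let $\widetilde\Theta$ be any estimator based on all $N$ observations. For each of the events

$$\|\widetilde\Theta-\Theta^*\|_{\infty,\infty}\ge c\kappa\mu^2\delta,\qquad\|\widetilde\Theta-\Theta^*\|_F\ge c\mu^2\sqrt{sd}\,\delta,\qquad\|\widetilde\Theta-\Theta^*\|_2\ge c\mu^2s\delta,$$

there is a transelliptical distribution satisfying Assumptions 5.1 and 5.2 under which the event has probability at least $1/3$.

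**Remark 5.9.** Thus (5.1) and (5.3) are minimax optimal, and (5.2) is optimal up to $\sqrt\kappa$. All three are optimal when $K$ is bounded. They are also optimal under Assumption 5.1 alone, where $\mu=M$ and $\kappa=1$. So the factor $M^2$ in rank-based error bounds is a property of the model. By comparison, the efficient standard error of one entry from Gaussian data is $\{(\Theta^*_{jj}\Theta^*_{kk}+\Theta^{*2}_{jk})/N\}^{1/2}\le\mu\sqrt{2/N}$, which is linear in $\mu$.

**Remark 5.10.** At $N=\lceil\mu^2s^2\log d\rceil$, and hence for all smaller $N$, the minimax spectral error is of order $\mu$. The zero matrix achieves this error. The sample size condition of Theorem 5.3 is therefore necessary, up to a constant, for a nontrivial spectral rate.

## 6 Proofs of the Main Theory

### 6.1 Proofs of Theorem 5.3, Corollary 5.4 and Proposition 5.5

Let $W=\widehat\Sigma-\Sigma^*$. The following lemma defines $C_1$.

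**Lemma 6.1.** Let $m\le N/2$. With probability at least $1-1/d$ we have $\|W\|_{\infty,\infty}\le C_1\delta$ and, if Assumptions 5.1 and 5.2 hold and $s\delta\le1$, also

$$\|W\Theta^*\|_{\infty,\infty}\le C_1\sqrt\kappa\,\mu\delta,\qquad\|\Theta^*W\Theta^*\|_{\infty,\infty}\le C_1\kappa\mu^2\delta .$$

*Proof of Theorem 5.3 and Corollary 5.4.* We work on the event of Lemma 6.1. Note that $\Theta^*\preceq\mu I$.

Since $\widehat\Sigma\Theta^*-I=W\Theta^*$, the columns of $\Theta^*$ are feasible in Step 2. Let $\Delta=\widehat\Theta-\Theta^*$ and $v=\Delta_{*j}$. Then $\|\widehat\Sigma v\|_\infty\le2\lambda$. Because $\|\widehat\Theta_{*j}\|_1\le\|\Theta^*_{*j}\|_1$, at least half of the $\ell_1$ norm of $v$ lies on the support of $\Theta^*_{*j}$. Thus $\|v\|_1\le2\sqrt s\|v\|_2$, and

$$2\lambda\|v\|_1\ge v^\top\widehat\Sigma v\ge\frac{\|v\|_2^2}\mu-C_1\delta\|v\|_1^2\ge\frac{\|v\|_1^2}{8\mu s}.$$

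Hence $\|\Delta\|_1\le\eta$. Expanding Step 3 gives

$$\bar\Theta-\Theta^*=-\Theta^*W\Theta^*-\Delta^\top W\Theta^*-\Theta^*W\Delta-\Delta^\top\widehat\Sigma\Delta .$$

Therefore $\|\bar\Theta-\Theta^*\|_{\infty,\infty}\le C_1\kappa\mu^2\delta+4\lambda\eta\le t$, which proves the corollary.

It follows that $\Theta^*$ is feasible in Step 4. The symmetric matrix $E=\check\Theta-\Theta^*$ then satisfies $\|E\|_{\infty,\infty}\le2t$ and $\|E\|_2\le\|E\|_1\le2\eta$. These are (5.1) and (5.2).

On $\{0\prec\Omega\preceq\mu I\}$, the function $-\log\det\Omega$ is $\mu^{-2}$-strongly convex in Frobenius norm. Comparing the objective at $\check\Theta$ and $\Theta^*$ gives

$$\frac{\|E\|_F^2}{2\mu^2}\le-\langle W,E\rangle+\gamma\big(\|\Theta^*\|_{1,1}-\|\check\Theta\|_{1,1}\big)\le2\gamma\sum_{\Theta^*_{jk}\ne0}|E_{jk}|\le2\gamma\sqrt{sd}\,\|E\|_F .$$

This is (5.3). □

*Proof of Proposition 5.5.* We use the argument of Cai et al. (2011). If $\|W\|_{\infty,\infty}\le C_1\delta$, then $\Theta^*$ is feasible in Step 2, so $\|\widehat\Theta\|_1\le M$. The identity $\widehat\Theta-\Theta^*=\Theta^*(\widehat\Sigma\widehat\Theta-I-W\widehat\Theta)$ bounds the entrywise error by $2C_1M^2\delta$. After thresholding, the error is supported on the support of $\Theta^*$, and its entries are at most $4C_1M^2\delta$ in absolute value. The three bounds follow. □

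### 6.2 Proof of Theorem 5.7

*Part (a).* The second inequality is immediate, and the third follows from Lemma 3.2. It remains to prove $\mathcal R_{\rm sign}(N)\le\mathcal R_{\rm cen}(N)$ for every $N$. We put each observation at its own scale, and let random marginal transformations erase the magnitudes at that scale.

Fix a positive integer $L$, and take the following independent variables:

- $Z_i\sim N(0,\Sigma)$ and $J_i$ uniform on $\{1,\dots,L\}$, for $i\le N$;
- $V_{hj}$ uniform on $[-L,L]$, for $1\le h\le L$ and $j\le d$.

The intervals $[5Lh-2L,5Lh+2L]$ are disjoint. Linear interpolation therefore gives odd increasing bijections $g_j$ of $\mathbb R$ such that

$$g_j(y)=e^{V_{hj}}y\quad\text{whenever}\quad\big|\log|y|-5Lh\big|\le L .$$

Set $X_{ij}=g_j(e^{5LJ_i}Z_{ij})$. Given $V$, the rows of $X$ are independent draws from $TE_d(\Sigma,\xi;f)$, with $\xi=e^{5LJ_1}\chi_d$ and $f_j=g_j^{-1}$. Define also

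$$X^\circ_{ij}=\operatorname{sign}(Z_{ij})\exp(5LJ_i+V_{J_ij}).$$

The array $X^\circ$ can be generated from the vectors $\operatorname{sign}(Z_i)$ without knowing $\Sigma$.

Let $b=\mathbb E|\log|Z_{11}||$, which is finite and does not depend on $\Sigma$. Except with probability at most $(N^2+Ndb)/L$, the $J_i$ are distinct and all $|\log|Z_{ij}||\le L$. For such $(Z,J)$,

$$X_{ij}=\operatorname{sign}(Z_{ij})\exp\big(5LJ_i+V_{J_ij}+\log|Z_{ij}|\big),$$

and the $Nd$ variables $V_{J_ij}$ are independent. Shifting one of them by $x$ changes its law by at most $|x|/(2L)$ in total variation. Hence the laws of $X$ and $X^\circ$ are within total variation distance $(N^2+2Ndb)/L$, uniformly in $\Sigma$.

Take a centralized estimator with maximal risk $x$. Its risk on $X$, averaged over $V$, is at most $x$. Applied to $X^\circ$, it is a sign-based estimator with maximal risk at most $x+(N^2+2Ndb)/L$. Letting $L\to\infty$ proves the claim.

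*Part (b).* A protocol may ignore the data, so $\mathcal R_{\rm dis}(N,1)\le\mathcal R_{\rm sign}(0)$.

Conversely, fix a protocol. Let $X_l=\zeta+\varepsilon Z_l$, where $\zeta\sim N(0,I)$ and $Z_l\sim N(0,\Sigma)$ are independent. Given $\zeta$, this is a transelliptical sample. Each $\phi_l(\cdot,\omega)$ takes finitely many values, and translation is continuous in $L^1_{\rm loc}$. By dominated convergence,

$$\mathbb P\{\phi_l(\zeta+\varepsilon Z_l,\omega)\ne\phi_l(\zeta,\omega)\}\to0\quad\text{as }\varepsilon\to0 .$$

So the maximal risk of the protocol is at least the risk, at any $\Sigma$, of the data-free rule that draws $\zeta$ and gives the messages $\phi_l(\zeta,\omega)$ to the master. □

### 6.3 Proof of Theorem 5.8

We first construct a block of variables with a linear combination that is prominent in the precision matrix but almost invisible in the signs.

**Lemma 6.2.** Let $q\ge1$ be an integer and let $\sigma>0$ satisfy $q\sigma^2\le1$. There are a positive definite correlation matrix $\Sigma_0$, indexed by $0,\dots,6q$, and a vector $a$ with $a^\top\Sigma_0a=1$, such that:

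(i) $\|\Sigma_0^{-1}\|_2+\|aa^\top\|_2\le C/\sigma^2$, $\ \|\Sigma_0^{-1}\|_1+\|aa^\top\|_1\le C\sqrt q/\sigma^2$, and $a_0^2\ge c/\sigma^2$.

(ii) Let $Z\sim N(0,\Sigma_0)$, $h=a^\top Z$ and $p=\min\{1,C\sigma^2/q\}$. Every centered, square integrable $\varphi(h)$ satisfies
$$\mathbb E\big[\mathbb E(\varphi(h)\mid\operatorname{sign}Z)^2\big]\le p\,\mathbb E\varphi(h)^2 .$$

We now link $r$ such blocks through their variables $h$. Let $G$ be the adjacency matrix of a graph on $r$ vertices with degrees at most $k$, and let $0<\rho\le1/(4k)$. Define

$$B=\sum_{j\ge1}\rho^jG^j,\qquad D=\operatorname{diag}(I+B)^{1/2},\qquad R=D^{-1}(I+B)D^{-1},\qquad A=R-I .$$

Then $A$ has zero diagonal, $0\le A\le B$ entrywise, and $\|B\|_1\le1/3$. Also $R^{-1}=D(I-\rho G)D$, so $\|R^{-1}-I\|_1\le2/3$.

With $w=\Sigma_0a$, a block can be written as $Z=Z^\perp+hw$, where $Z^\perp$ is independent of $h$. Take $r$ independent copies of $Z^\perp$ and, independently, $(h_1,\dots,h_r)\sim N(0,R)$. The resulting correlation matrix and its inverse are

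$$\Sigma_G=I\otimes\Sigma_0+A\otimes ww^\top,\qquad\Theta_G=I\otimes\Sigma_0^{-1}+(R^{-1}-I)\otimes aa^\top .\tag{6.1}$$

The inverse is verified by multiplying and using $a^\top w=1$. We pad both matrices with an identity block to reach dimension $d$. Let $P_G$ be the law of $N$ independent draws from $\mathcal Q_{\Sigma_G}$, and let $P_0$ correspond to the empty graph.

**Lemma 6.3.** Let $G$ be a random graph as above, and let $G'$ be an independent copy. Then

$$\mathrm{KL}(\mathbb E P_G\,\|\,P_0)\le\log\mathbb E\exp\big\{Np^2\big(\langle A,A'\rangle+2\|AA'\|_F^2\big)\big\}.$$

*Proof of Theorem 5.8.* Apply the inequality $\mathcal R_{\rm sign}(N)\le\mathcal R_{\rm cen}(N)$ to indicator losses. It then suffices to obtain each event with probability at least $1/2$ for estimators based on signs. We take $C_2$ large, which also makes $d$ large.

**Choice of parameters.** Let $\sigma^2=C_2/\mu$. We will choose positive integers $q,k$ with

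$$q\le\max\{1,\kappa/C_2\},\qquad 7q(k+1)\le s .$$

Then $q\sigma^2\le1$, because $\kappa\le\mu$ and $C_2\le\mu$. By (6.1), the columns of $\Theta_G$ are $s$-sparse. Lemma 6.2(i) and $|w_j|\le1$ give

$$\|\Theta_G\|_2\le\mu,\qquad\|\Theta_G\|_1\le\sqrt q\,\mu\le M,\qquad\|\Sigma_G\|_2\le\|\Sigma_G\|_\infty\le10q\le\min\{K,\nu\}.$$

So both assumptions hold.

Put $\rho=c_0q\mu\delta$. Since $p\le CC_2/(q\mu)$, a small absolute constant $c_0$ ensures

$$\rho k\le\frac14,\qquad\epsilon:=Np^2\rho^2\le\frac{\log d}{400}.$$

For a fixed graph with $|G|$ edges, we have $\|A\|_F\le\frac43\rho\|G\|_F$ and $\|A\|_2\le\frac13$. Lemma 6.3 therefore gives

$$\mathrm{KL}(P_G\|P_0)\le5\epsilon|G|\le|G|\log d/80 .\tag{6.2}$$

For $i\ne j$, the entry of $\Theta_G$ joining coordinate $0$ of block $i$ to coordinate $0$ of block $j$ is $-\rho a_0^2G^\circ_{ij}$, where $G^\circ=DGD$. The entries of $G^\circ$ are at least $1$ on edges and zero elsewhere. Let $\widehat G$ consist of the corresponding entries of $\widetilde\Theta$, divided by $-\rho a_0^2$. Since

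$$\rho a_0^2\ge c\,q\mu^2\delta,\tag{6.3}$$

it remains to bound the error of $\widehat G$ from below.

**Entrywise norm.** Take $k=1$ and $q=\max\{1,\lfloor\kappa/C_2\rfloor\}\ge c\kappa$. Let $r=\lfloor d/(6q+1)\rfloor\ge d^{2/3}$, and let $G$ be a single uniformly chosen edge. There are $\binom r2\ge d$ choices. By (6.2) and Fano's inequality (Lemma B.2), the pair $i<j$ maximizing $\widehat G_{ij}$ is wrong with probability at least $1/2$. In that case some off-diagonal entry of $\widehat G$ has error at least $1/2$. Now apply (6.3).

**A random graph.** For the other two norms, take

$$q=1,\quad k=\lfloor s/7\rfloor-1,\quad L=\lceil d^{1/6}\rceil,\quad u=\lfloor d/(14kL)\rfloor,\quad r=2Lku .$$

Since $d\ge s^3$, we have $u\ge kd^{1/6}$ and $d/14\le r\le d/7$.

Divide the vertices into $L$ groups. Each group consists of $k$ left cells and $k$ right cells, all of size $u$. Within each group, join every left cell to every right cell by an independent uniform perfect matching. The resulting graph is $k$-regular, with $|G|=rk/2$.

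**Frobenius norm.** For each left vertex and each right cell in its group, guess the neighbor in that cell by maximizing $\widehat G$. This makes $|G|$ guesses.

Any $j$ fixed guesses are all correct with prior probability at most $(e/u)^j$. Hence a fixed list is at least half correct with probability at most $\alpha=(4e/u)^{|G|/2}$, and $\log(1/\alpha)\ge|G|\log d/15$. By (6.2) and Lemma B.2, at least half of our guesses are wrong with probability at least $1/2$.

Each wrong guess contributes at least $1/2$ to the squared error of $\widehat G$, and different guesses involve disjoint entries. The squared error is then at least $rk/8\ge csd$. Now apply (6.3).

**Spectral norm.** The expected number of four-cycles in $G$ is $L\binom k2^2$. Indeed, a cycle of four cells contributes the number of fixed points of a uniform permutation, which has mean one. Moreover,

$$\|G^2\|_F^2\le2rk^2+8\,\#\{\text{four-cycles}\},\qquad 8L\tbinom k2^2\le rk^2 .$$

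By Markov's inequality, the event $\mathcal E=\{\|G^2\|_F\le2k\sqrt r\}$ has probability at least $1/2$. We bound the divergence of the mixture $\bar P=\mathbb E(P_G\mid\mathcal E)$.

On $\mathcal E$, both $B-\rho G=\rho^2G^2(I+B)$ and $B^2=\rho^2G^2(I+B)^2$ have Frobenius norm at most $\rho\sqrt r$. For two graphs in $\mathcal E$, entrywise domination therefore gives

$$\langle A,A'\rangle+2\|AA'\|_F^2\le\langle B,B'\rangle+2\langle B^2,B'^2\rangle\le\rho\langle B,G'\rangle+\rho\langle G,B'\rangle+3\rho^2r .$$

Insert this in Lemma 6.3, remove the conditioning at the cost of a factor $4$, and apply the Cauchy–Schwarz inequality. We obtain

$$\mathrm{KL}(\bar P\|P_0)\le\log4+3\epsilon r+\log\mathbb E\exp\{2Np^2\rho\langle B,G'\rangle\},\tag{6.4}$$

where $G$ and $G'$ are now unconditioned.

Fix $G$. At most $k^{j-1}$ walks of length $j$ lead from a given vertex to a given cell, since the last step is forced. So the restriction $X$ of $3B/(4\rho)$ to a left cell and a right cell is nonnegative, with row sums at most one. For a uniform matching $\pi$ and $\theta=16\epsilon/3$,

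$$\mathbb E\exp\Big(\theta\sum_iX_{i\pi(i)}\Big)\le\mathbb E\prod_i\big(1+e^\theta X_{i\pi(i)}\big)\le\sum_{j=0}^u\binom uj\frac{e^{\theta j}}{(u)_j}\le\exp(e^\theta).$$

The graph $G'$ consists of $Lk^2$ independent matchings, and $e^\theta\le d^{1/6}$. The last term of (6.4) is thus at most $Lk^2d^{1/6}\le r/2$. Hence $\mathrm{KL}(\bar P\|P_0)\le r\log d/100$.

Now draw $G$ conditionally on $\mathcal E$, and relabel its left vertices by a uniform permutation $z$. By symmetry, the same divergence bound holds for the law of the data given each $z$. For each left vertex, guess its group by maximizing the sum of $\widehat G$ over the right vertices of a group.

Any $j$ fixed guesses are all correct with probability at most $(ku)^j/(r/2)_j\le(e/L)^j$. A fixed list is therefore at least half correct with probability at most $\alpha=(4e/L)^{r/4}$, and $\log(1/\alpha)\ge r\log d/30$. By Lemma B.2, at least $r/4$ guesses are wrong with probability at least $1/2$.

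Let $E$ be the left-by-right submatrix of $\widehat G-G^\circ$. Let $H$ be the $r/2\times L$ matrix indicating the groups of the right vertices. The true sum is at least $k$ for the correct group and zero for the others. Each wrong guess therefore contributes at least $k^2/2$ to $\|EH\|_F^2$, and

$$\frac{rk^2}8\le\|EH\|_F^2\le\|E\|_2^2\,\frac r2 .$$

So $\|E\|_2\ge k/2\ge cs$, and (6.3) completes the proof. □

## 7 Conclusions

With finite one-round messages, two observations per machine are necessary and sufficient to estimate a transelliptical model at centralized accuracy, up to a constant factor in sample size. We have also found the minimax entrywise and Frobenius rates, including their dependence on conditioning.

Three limits remain. The spectral bounds differ by $\sqrt\kappa$ when $\kappa$ is unbounded. The least favorable generator depends on $N$ and $d$, so submodels with a known generator, such as the Gaussian copula, may admit smaller errors. Finally, we do not claim that the number of transmitted bits is minimal.

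## A Proofs of Technical Lemmas for the Main Theory

### A.1 Proof of Lemma 6.1

By Lemma 3.2, the $S_i$ are independent draws from $\mathcal Q_{\Sigma^*}$. Let $T=\frac2\pi\arcsin\Sigma^*$. Since $N'\ge N/3$, Hoeffding's inequality gives $\|\widehat T-T\|_{\infty,\infty}\le C\delta$ with probability at least $1-1/(2d)$. This proves the first bound. On the same event, Taylor's formula gives

$$W=\frac\pi2\cos\Big(\frac\pi2T\Big)\circ(\widehat T-T)+W_2,\qquad\|W_2\|_{\infty,\infty}\le C\delta^2 .\tag{A.1}$$

Let $\Lambda=\|\Sigma^*\|_2$, so that $1\le\Lambda\le\min\{K,\nu\}$. Put $[u]=\min\{\|u\|_1,\sqrt\Lambda\|u\|_2\}$. For $S\sim\mathcal Q_{\Sigma^*}$, Lemma B.1 gives

$$\mathbb Ee^{u^\top S}\le\prod_j\cosh(\Lambda u_j)^{1/\Lambda}\le e^{\Lambda\|u\|_2^2/2}.$$

Also $|u^\top S|\le\|u\|_1$. Hence $\|u^\top S\|_{\psi_2}\le C[u]$.

We have $\sqrt{1-x^2}=1-\sum_{j\ge1}c_jx^{2j}$ with $c_j>0$ and $\sum_jc_j=1$. By Schur's product theorem, $\cos(\frac\pi2T)=\mathbf 1\mathbf 1^\top-Q$ for a positive semidefinite $Q$ with unit diagonal. With an independent $g\sim N(0,Q)$,

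$$u^\top\Big(\cos\big(\tfrac\pi2T\big)\circ SS^\top\Big)v=(u^\top S)(v^\top S)-\mathbb E_g\big[((u\circ g)^\top S)((v\circ g)^\top S)\big].$$

Moreover $\mathbb E_g[u\circ g]^2\le[u]^2$. The inequality $\|YY'\|_{\psi_1}\le\|Y\|_{\psi_2}\|Y'\|_{\psi_2}$, convexity of the norm and Cauchy–Schwarz show that the displayed variable has $\psi_1$ norm at most $C[u][v]$.

Let $u,v$ range over the coordinate vectors and the columns of $\Theta^*$. Since $\delta\le1$, Bernstein's inequality and a union bound show that the linear term of (A.1) contributes at most $C\delta[u][v]$ to every $|u^\top Wv|$, with probability at least $1-1/(2d)$. These vectors are $s$-sparse and $[u]\ge\|u\|_2$, so

$$|u^\top W_2v|\le Cs\delta^2[u][v]\le C\delta[u][v].$$

Finally, $[e_j]=1$ and $[\Theta^*_{*j}]\le\min\{M,\sqrt s\,\mu,\sqrt\Lambda\,\mu\}\le\sqrt\kappa\,\mu$. □

### A.2 Proof of Lemma 6.2

**Construction.** Split the coordinates $1,\dots,6q$ into six clusters of size $q$. Let $v=\mathbf 1/\sqrt{6q}$, and let $b$ be the indicator of the first cluster divided by $q$. Let $P_1$ be the orthogonal projection onto the vectors that are constant on clusters and orthogonal to $v$. Let $P_2=I-P_1-vv^\top$.

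For independent $g\sim N(0,I_{6q})$ and $\varepsilon\sim N(0,1)$, set $h=v^\top g$ and

$$Y'=\sqrt q\,P_1g+\sigma P_2g+\sigma(h+\varepsilon)v,\qquad Y_0=b^\top Y'+\sigma\varepsilon,\qquad Y=(Y_0,Y').$$

Then $\varepsilon=\tilde b^\top Y$ and $h=\tilde a^\top Y$, where $\tilde b=(1,-b)/\sigma$ and $\tilde a=(-1,v+b)/\sigma$. Expressing $\|g\|_2^2+\varepsilon^2$ in terms of $Y$ shows that its precision matrix is

$$\operatorname{diag}\big(0,\ P_1/q+P_2/\sigma^2\big)+\tilde a\tilde a^\top+\tilde b\tilde b^\top .$$

We have $\|P_1\|_1,\|P_2\|_1\le2$, and

$$\|\tilde b\|_1=2/\sigma,\qquad\|\tilde a\|_2\le3/\sigma,\qquad\|\tilde a\|_1\le5\sqrt q/\sigma,\qquad|\tilde a_0|=1/\sigma .$$

All coordinates of $Y$ have variance in $[5/6,3]$. Let $Z$ be $Y$ rescaled to unit variances, and define $a$ by $a^\top Z=h$. The rescaling changes these bounds only by absolute factors, which proves (i).

**Proof of (ii).** By duality, it suffices to show that $\operatorname{Var}\mathbb E(F\mid h)\le C\sigma^2q^{-1}\mathbb EF^2$ for every function $F$ of $\operatorname{sign}Y$.

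Let $U\in\mathbb R^6$ list the cluster values of $\sqrt qP_1g$. Then $U\sim N(0,\Pi)$ with $\Pi=I_6-\mathbf 1\mathbf 1^\top/6$, so $\|U\|_2^2\sim\chi^2_5$. Put

$$\tau=\frac\sigma{\sqrt{6q}},\qquad x=U+\tau h\mathbf 1,\qquad\zeta=(P_2g,\varepsilon),\qquad\beta=\sigma(\|P_2g\|_\infty+2|\varepsilon|).$$

The variables $U,h,\zeta$ are independent. Condition on $\zeta$. Every coordinate of $Y$ is then one of the $x_i$ plus a constant of absolute value at most $\beta$. Thus $F=F(x)$ is bounded, and as a function of $x_i$ it is constant on $(\beta,\infty)$ and on $(-\infty,-\beta)$. We use this to move a shift along $\mathbf 1$ into coordinates where $F$ does not detect it.

Define

$$\psi(y)=(|y|-\beta)_+,\qquad\Psi(x)=\max\Big\{\beta,\sum_{i=1}^6\psi(x_i)\Big\},\qquad\chi_i(x)=\frac{\psi(x_i)}{\Psi(x)},\qquad\chi_0=1-\sum_{i=1}^6\chi_i .$$

Each $\chi_i$ takes values in $[0,1]$, and $\|U\|_2\le\|x\|_1\le7\Psi(x)$. For $i\ge1$ this gives $|\partial_i\chi_i|\le1/\Psi\le7/\|U\|_2$ almost everywhere. Also, $\chi_0\ne0$ forces $\|U\|_2\le7\beta$. Write

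$$F_i(y)=\mathbb E_U(F\chi_i)(U+y\mathbf 1),\qquad V(y)=\mathbb E_UF(U+y\mathbf 1)^2 .$$

By Cauchy–Schwarz,

$$F_0(y)^2\le V(y)\,\mathbb P(\|U\|_2\le7\beta)\le C\beta^5V(y).\tag{A.2}$$

For $i\ge1$, parametrize the hyperplane $\sum_jx_j=6y$ by the coordinates other than $x_i$. Then

$$F_i(y)=c\int_{\mathbb R^5}(F\chi_i)(x)\,e^{-\|\Pi x\|_2^2/2}\,dx_{-i},\qquad x_i=6y-\sum_{j\ne i}x_j .$$

The function $F\chi_i$ vanishes for $|x_i|\le\beta$ and is Lipschitz in $x_i$, with derivative $F\partial_i\chi_i$. Hence $F_i$ is locally Lipschitz, and almost everywhere

$$F_i'(y)=6\,\mathbb E_U\big[F\,(\partial_i\chi_i-U_i\chi_i)\big].$$

Since $\mathbb E\|U\|_2^{-2}=1/3$, Cauchy–Schwarz gives $F_i'(y)^2\le CV(y)$.

Now $\mathbb E(F\mid h,\zeta)=\sum_{i=0}^6F_i(\tau h)$. Apply (A.2) to $F_0$, and the Gaussian Poincaré inequality $\operatorname{Var}\varphi(h)\le\mathbb E\varphi'(h)^2$ to the other six terms. This yields

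$$\operatorname{Var}_h\mathbb E(F\mid h,\zeta)\le C(\tau^2+\beta^5)\,\mathbb E(F^2\mid\zeta).$$

Take square roots and average over $\zeta$. By the Minkowski and Cauchy–Schwarz inequalities,

$$\operatorname{Var}\mathbb E(F\mid h)\le C(\tau^2+\mathbb E\beta^5)\,\mathbb EF^2 .$$

Finally, $\mathbb E\beta^5\le C\sigma^5\log^{5/2}(2q)\le C\sigma^2/q$, because $\sigma^3\le q^{-3/2}$. □

### A.3 Proof of Lemma 6.3

Consider the $N\times r$ array of the variables $h$. Let $\mathcal L$ be the likelihood ratio of its mixture law with respect to independent standard normals. The conditional law of the signs given this array does not depend on $G$. The likelihood ratio of the signs is therefore $\mathbb E_0(\mathcal L\mid\text{signs})$.

Let $\mathcal L=\sum_I\mathcal L_I$ be the orthogonal Hoeffding decomposition, indexed by subsets $I$ of the array. Under the empty graph, conditional expectation given the signs is a tensor product of one-block operators. Each of them preserves constants and, by Lemma 6.2(ii), maps centered functions to centered functions with norm at most $\sqrt p$. Consequently

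$$1+\chi^2(\mathbb EP_G\|P_0)\le\sum_Ip^{|I|}\,\mathbb E_0\mathcal L_I^2=\mathbb E_{\mathcal J}\,\mathbb E_0\big[\mathbb E_0(\mathcal L\mid h_{\mathcal J})^2\big],$$

where $\mathcal J$ contains each position of the array independently with probability $p$.

Let $\phi_R$ be the $N(0,R)$ density. A Gaussian integral gives $\int\phi_{I+A}\phi_{I+A'}/\phi_I=\det(I-AA')^{-1/2}$, and the same holds for principal submatrices $A_J,A'_J$. The right side above thus equals $\mathbb E_{G,G'}(\mathbb E_Je^{H(J)})^N$, where $J$ contains each of the $r$ vertices independently with probability $p$, and

$$H(J)=-\tfrac12\log\det(I-A_JA'_J)=\sum_{j\ge1}\frac1{2j}\operatorname{tr}(A_JA'_J)^j .$$

This is a sum of nonnegative weights of closed walks inside $J$. Each walk of positive weight visits at least two vertices, because the diagonals vanish. Since $\|A\|_1,\|A'\|_1\le1/3$, adding one vertex to $J$ increases $H$ by at most $\sum_{j\ge1}9^{-j}=1/8$.

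For $y\in[0,1]$, tilt the law of $J$ by $e^{yH}$. Under the tilted law, a vertex belongs to $J$ with conditional probability at most $pe^{1/8}$, given all the other vertices. Any two vertices then both belong to $J$ with probability at most $2p^2$. Hence

$$\frac d{dy}\log\mathbb E_Je^{yH(J)}\le2p^2H(\{1,\dots,r\})\le p^2\sum_{j\ge1}\operatorname{tr}(AA')^j\le p^2\big(\langle A,A'\rangle+2\|AA'\|_F^2\big).$$

The last step uses $\operatorname{tr}(AA')^j\le9^{-(j-2)}\|AA'\|_F^2$ for $j\ge2$. Integrate over $y$ and use $\mathrm{KL}\le\log(1+\chi^2)$. □

## B Auxiliary Lemmas

**Lemma B.1** (Chen et al., 2015, Theorem 1(i)). Let $Z\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and $\Sigma\preceq\Lambda I$. For nonnegative measurable functions $\varphi_j$,

$$\mathbb E\prod_j\varphi_j(Z_j)\le\prod_j\big(\mathbb E\varphi_j(Z_j)^\Lambda\big)^{1/\Lambda}.$$

**Lemma B.2** (Fano's inequality; see Duchi and Wainwright, 2013). Let $z$ have a prior on a finite set, and let the data have law $P_z$, with $\mathrm{KL}(P_z\|P_0)\le\Xi$ for all $z$. Suppose that success is determined by $z$ and the decision, and that every fixed decision succeeds with prior probability at most $\alpha<1$. Then every randomized rule succeeds with probability at most $(\Xi+\log2)/\log(1/\alpha)$.

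This form follows by applying the data processing inequality to the indicator of success, under the joint law and under the product of the prior with $P_0$.
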